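# Removing All Spurious Local Minimizers with an Exact Continuous ℓ₀ Penalty Takes Interactions of Order min(N, M+1) for Almost Every Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exact continuous penalties such as CEL0 preserve the global minimizers of the ℓ₀-regularized least squares functional and eliminate some of its local minimizers. CEL0 is separable, which raises two questions. How many variables must interact in a data-independent penalty before every non-global local minimizer disappears? How many such minimizers remain when fewer variables interact? We show that, for almost every $M\times N$ matrix, the answer to the first question is exactly $\min(N,M+1)$. The lower bound assumes only continuity and the preservation of global minimizers. It is attained by a penalty whose local minimizers are, for almost all data, precisely the solutions of the ℓ₂-ℓ₀ problem. For the second question, we construct matrices and noiseless 1-sparse signals for which every penalty below CEL0 that preserves global minimizers, and couples at most $N/8$ variables per term, has at least $2^{N/2}/(N+2)$ strict local minimizers of value $M$ times the optimum. A further counting bound holds for all full spark matrices of small relative nullity and all such penalties of low order below the ℓ₀ term.

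**Key words** ℓ₀-regularized least squares, exact ℓ₀ penalties, nonseparable penalties, interaction order, local minimizers, lower bounds

## 1 Introduction

Let $A\in\mathbb R^{M\times N}$ have nonzero columns and let $\lambda>0$. For data $d\in\mathbb R^M$, we study the functional
$$G_{\ell_0}(x;d)=\tfrac12\|Ax-d\|^2+\lambda\|x\|_0$$
and its continuous relaxations
$$\tilde G(x;d)=\tfrac12\|Ax-d\|^2+\Phi(x).$$
Soubies, Blanc-Féraud and Aubert [13] described, under mild regularity assumptions, a class of separable penalties $\Phi$ for which the following hold for every $d$:

- **(P1)** $\tilde G$ and $G_{\ell_0}$ have the same global minimizers;
- **(P2)** every local minimizer of $\tilde G$ is a local minimizer of $G_{\ell_0}$.

The lower limit of their class is the CEL0 penalty [12], which they identify as the best placed to eliminate local minimizers. It does not eliminate all of them, and the survivors are studied in [14].

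This theory has been extended to quadratic envelopes [2] and to nonquadratic data terms [7]. Under assumptions of restricted isometry type, the relaxations have at most one sufficiently sparse and well-separated critical point [3, 4], but dense ones are not excluded. Zhang, Wainwright and Jordan [16] constructed designs on which separable penalties have local minimizers with poor prediction error.

A natural way forward is to let the variables interact. Selesnick and Bayram [11] use sums of bivariate terms, and the rank-one convexifications of Atamtürk and Gómez [1] also lead to nonseparable penalties. These convex relaxations are not exact in general. At the other extreme, the convex envelope of $G_{\ell_0}$ preserves global minimizers and has only global local minimizers, but it couples all the variables (see [2, 5]). We know of no earlier lower bound for exact penalties between these two extremes.

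**Contributions and outline** A *penalty* is a continuous function $\Phi:\mathbb R^N\to\mathbb R$ with $\Phi(0)=0$. As in [13], it may depend on $A$ and $\lambda$ in any way, but not on $d$. It has *order at most $k$* if it is a sum of functions that each depend on at most $k$ coordinates. It is *admissible* if
$$\arg\min G_{\ell_0}(\cdot\,;d)\subseteq\arg\min\tilde G(\cdot\,;d)\qquad\text{for all }d.$$
This requirement is weaker than (P1), and CEL0 satisfies it [12, Theorem 4.5].

A local minimizer of $\tilde G$, strict or not, is *spurious* if it is not a global minimizer of $\tilde G$. An admissible penalty is *benign* if there is no spurious local minimizer for any $d$. We write $k^\star(A)$ for the least order of a benign penalty.

**Theorem 1** (main result). *For all $M,N\ge1$ and Lebesgue almost every $A\in\mathbb R^{M\times N}$,*
$$k^\star(A)=\min(N,M+1).$$
*This order is attained by a benign penalty that satisfies (P1) and (P2) for almost every $d$.*

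Section 2 collects general facts about admissible penalties. Section 3 treats matrices with independent columns, where the order is governed by the graph of $A^TA$. Section 4 treats underdetermined matrices and completes the proof of Theorem 1. Section 5 counts the spurious local minimizers of low-order penalties that lie below CEL0 or below $\lambda\|\cdot\|_0$. None of the lower bounds uses a complexity assumption. The matching penalties are not claimed to be efficiently computable.

**Notations and definitions**

- $\mathbb I_N=\{1,\dots,N\}$, $a_i$ is the $i$th column of $A$, and $e_i$ is the $i$th basis vector.
- $\sigma(x)$ is the support of $x$, and $x_I\in\mathbb R^N$ is $x$ with its entries outside $I$ set to zero.
- $V_I=\operatorname{span}\{a_i:i\in I\}$, and $\mathcal V$ is the set of these subspaces. $P_V$ is the orthogonal projector onto $V$.
- For $M<N$, the matrix $A$ has *full spark* if any $M$ of its columns are independent.
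- $v(d)=\min_xG_{\ell_0}(x;d)$ and $\tau=\sqrt{2\lambda}$.

The CEL0 penalty is $\Phi_{\rm CEL0}(x)=\sum_i\phi(\|a_i\|;x_i)$, where
$$\phi(a;u)=\lambda-\tfrac12(\tau-a|u|)_+^2 .$$

## 2 Analysis of admissible penalties

Grouping vectors by the span of their active columns gives
$$v(d)=\min_{V\in\mathcal V}\Big\{\tfrac12\operatorname{dist}(d,V)^2+\lambda\dim V\Big\}.\tag{1}$$
We call $V$ *optimal for $d$* if it attains this minimum. A point $x$ minimizes $G_{\ell_0}$ exactly when its active columns form a basis of an optimal $V$ and $Ax=P_Vd$.

We call $d$ *regular* if only one subspace is optimal. The expressions in (1) are distinct polynomials in $d$, so almost every $d$ is regular. The function $f(d)=\frac12\|d\|^2-v(d)$ is a finite maximum of convex quadratics, and hence
$$\partial f(d)=\operatorname{conv}\{P_Vd: V\text{ optimal for }d\}.\tag{2}$$

**Lemma 2** (optimal values). *Let $\Phi$ be admissible. Then $\min\tilde G(\cdot\,;d)=v(d)$, and every global minimizer $x$ of $\tilde G(\cdot\,;d)$ satisfies $Ax\in\partial f(d)$. In particular, $\Phi(x)\ge v(Ax)\ge0$ for all $x$, and $\Phi(x)=\lambda\|x\|_0$ whenever $x$ minimizes $G_{\ell_0}$ for some data.*

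*Proof.* The function
$$\tilde f(d)=\tfrac12\|d\|^2-\min\tilde G(\cdot\,;d)=\max_x\big\{\langle d,Ax\rangle-\tfrac12\|Ax\|^2-\Phi(x)\big\}$$
is finite and convex, and $Ax\in\partial\tilde f(d)$ for every maximizer $x$. By admissibility, $f$ and $\tilde f$ share a subgradient at every point. Their restrictions to any line therefore have the same derivative almost everywhere. Since $f(0)=\tilde f(0)=0$, we get $f=\tilde f$. All the assertions follow. □

For $y$ in the range of $A$, let $s(y)=\min\{\|x\|_0:Ax=y\}$.

**Lemma 3** (large amplitudes). *There are a neighbourhood of $y$ and a number $t_0$ such that $v(ty')\ge\lambda s(y)$ for all $y'$ in that neighbourhood and all $t\ge t_0$.*

*Proof.* The finitely many $V\in\mathcal V$ with $\dim V<s(y)$ are at positive distance from $y$. Apply (1). □

The order of a penalty enters through the classical anchored decomposition (see [8]). For $F:\mathbb R^N\to\mathbb R$, put
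$$\Delta_IF(x)=\sum_{T\subseteq I}(-1)^{|I\setminus T|}F(x_T).$$

**Lemma 4** (inclusion–exclusion). *We have $F=\sum_I\Delta_IF$. The function $\Delta_IF$ depends only on $x_I$ and vanishes when $x_i=0$ for some $i\in I$. If $F$ has order at most $k$, then $\Delta_IF=0$ for $|I|>k$.*

*Proof.* The first identity is Möbius inversion. For the two vanishing statements, pair $T$ with $T\cup\{i\}$, where $i\in I$ is a zero coordinate or a coordinate on which a given summand of $F$ does not depend. □

The next penalty is the familiar one associated with the convex envelope. For $y$ in the range of $A$, define
$$\psi(y)=\sup_{d'}\big\{v(d')-\tfrac12\|y-d'\|^2\big\},\qquad H_d(y)=\tfrac12\|y-d\|^2+\psi(y),$$
and set $\Phi_A(x)=\psi(Ax)$.

**Proposition 5.** *The function $H_d$ is convex. Its minimum is $v(d)$, attained at $A\hat x$ for every global minimizer $\hat x$ of $G_{\ell_0}(\cdot\,;d)$. Hence $\Phi_A$ is benign.*

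*Proof.* The definitions give $0\le\psi(Ax)\le\lambda\|x\|_0$. So $H_d$ is a finite-valued supremum of affine functions, and is convex and continuous. Taking $d'=d$ gives $H_d\ge v(d)$, while $H_d(A\hat x)\le G_{\ell_0}(\hat x;d)=v(d)$. □

**Remark 6.** The words "almost every $d$" cannot be removed from Theorem 1. For $d=\tau a_1/\|a_1\|$, the origin is one of finitely many global minimizers of $G_{\ell_0}$. If (P1) holds for all data, then $\tilde G>\tilde G(0)$ on a small sphere about the origin. For the data $(1+\varepsilon)d$, with $\varepsilon>0$ small, there is still a local minimizer inside this sphere. It is spurious, because all global minimizers now satisfy $Ax=(1+\varepsilon)d$.

## 3 When $A$ has independent columns

Throughout this section, $Q=A^TA$ is invertible. We first show that a benign penalty has no freedom between two tied solutions.

**Lemma 7** (ties). *Let $\Phi$ be benign. If $G_{\ell_0}(\cdot\,;d)$ has exactly two global minimizers $x^0,x^1$, then $\tilde G(\cdot\,;d)=v(d)$ on the segment $[x^0,x^1]$.*

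*Proof.* By Lemma 2, (2) and the injectivity of $A$, all global minimizers of $\tilde G(\cdot\,;d)$ lie on the segment. Suppose that an interior point $\bar x$ of the segment is not one of them.

Let $b=A(x^1-x^0)$ and $\ell(x)=\langle b,Ax\rangle$. Take a closed ball containing the segment in its interior, and let $K$ be its intersection with $\{\ell\le\ell(\bar x)\}$. Then $x^0\in\operatorname{int}K$, and the minimum of $\tilde G(\cdot\,;d)$ on $\partial K$ exceeds $v(d)$.

Up to a constant, $\tilde G(\cdot\,;d+\varepsilon b)$ equals $\tilde G(\cdot\,;d)-\varepsilon\ell$. For small $\varepsilon>0$, the latter function attains its minimum over $K$ in the interior. This minimum is at least $v(d)-\varepsilon\ell(\bar x)$, which exceeds the value $v(d)-\varepsilon\ell(x^1)$ at $x^1$. We have found a spurious local minimizer, a contradiction. □

Fix $j\in\mathbb I_N$. For $S\subseteq\mathbb I_N\setminus\{j\}$, let $\mathbf 1_S$ be its indicator vector, and write
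$$r_S=a_j-P_{V_S}a_j=A(e_j-c^S),\qquad\sigma(c^S)\subseteq S,\qquad\delta_S=\|r_S\|>0 .$$

**Lemma 8** (forced values). *Let $\Phi$ be benign and $u\ge0$. For all sufficiently large $R$,*
$$\Phi(R\mathbf 1_S+ue_j)=\lambda|S|+\phi(\delta_S;u).$$

*Proof.* Put $u'=\max(u,\tau/\delta_S)$ and
$$x^0=R\mathbf 1_S+uc^S,\qquad x^1=x^0+u'(e_j-c^S),\qquad d=Ax^1 .$$
Since $A$ is injective and $v(d)\le\lambda N$, the support of every global minimizer contains $S$ once $R$ is large. The unique best point with support $S$ is $x^0$, of value $\lambda|S|+\frac12u'^2\delta_S^2$. Points with a larger support have value at least $\lambda(|S|+1)$, with equality only at $x^1$.

If $u\ge\tau/\delta_S$, then $x^1=R\mathbf 1_S+ue_j$ is a global minimizer, and Lemma 2 applies. Otherwise the global minimizers are exactly $x^0$ and $x^1$. The point $R\mathbf 1_S+ue_j=x^0+u(e_j-c^S)$ lies between them, and its residual has norm $\tau-u\delta_S$. Lemma 7 gives the formula. □

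Thus a benign penalty must behave like CEL0 in the variable $x_j$, with a curvature that depends on which other variables are active. A penalty of low order cannot follow this dependence. To make this precise, let
$$U(S)=\sigma(c^S),\qquad C(S)=\{i\ne j:\langle a_i,r_S\rangle\ne0\}.$$

**Lemma 9.** *If a benign penalty of order at most $k$ exists, then $|U(S)|\le k-1$ and $|C(S)|\le k-1$ for all $j$ and $S$.*

*Proof.* Fix $u\ge0$ and take $R$ large enough for all $S$. By Lemma 8,
$$\phi(\delta_S;u)=\Phi(R\mathbf 1_S+ue_j)-\Phi(R\mathbf 1_S).$$
Only terms involving $x_j$ contribute on the right, and each involves at most $k-1$ other coordinates. Hence, for disjoint $S_0,T\subseteq\mathbb I_N\setminus\{j\}$ with $|T|\ge k$,
$$\sum_{T'\subseteq T}(-1)^{|T'|}\phi(\delta_{S_0\cup T'};u)=0\qquad\text{for all }u\ge0 .$$
On $(0,\infty)$, the second derivative of $\phi(\delta;\cdot)$ has a single jump, located at $\tau/\delta$. These functions are therefore linearly independent for distinct $\delta$. So no value can occur exactly once among the numbers $\delta_{S_0\cup T'}$.

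For nested sets, equal distances mean equal residuals. With $(S_0,T)=(\emptyset,U(S))$, the value $\delta_S$ thus occurs only at $T'=T$. With $(S_0,T)=(S,C(S))$, it occurs only at $T'=\emptyset$. In both cases $|T|\le k-1$. □

The *graph of $Q$* joins distinct indices $i,l$ when $Q_{il}\ne0$.

**Theorem 10** (order for independent columns). *Let $A$ have independent columns. Let $n$ be the size of the largest connected component of the graph of $Q$, and let $q$ be the largest number of nonzero entries in a row of $Q$ or of $Q^{-1}$. Then*
$$\max\{q,\ 1+\sqrt{n-1}\}\le k^\star(A)\le n .$$
*Equality $k^\star(A)=n$ holds whenever the graph is a forest, and for almost every positive definite $Q$ with any prescribed graph. Every benign penalty satisfies (P1) and (P2) for regular $d$.*

*Proof.* Different components span orthogonal subspaces, so $G_{\ell_0}$ splits over the components up to a constant. The sum of their penalties from Proposition 5 is admissible and makes $\tilde G$ convex. Hence $k^\star(A)\le n$.

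Let $k=k^\star(A)$. The off-diagonal support of row $j$ of $Q$ is $C(\emptyset)$. That of row $j$ of $Q^{-1}$ is $U(\mathbb I_N\setminus\{j\})$. Lemma 9 gives $k\ge q$.

For the square root bound we use an analogue of Tutte's deletion–contraction lemma [15]. To *contract* an index $i$, project the other columns onto $a_i^\perp$ and drop $a_i$. If the graph is connected, then deleting $i$ or contracting $i$ leaves it connected. Indeed, suppose that deletion creates several components. Each contains a neighbour of $i$. Contraction joins any two neighbours of $i$ that lie in different components, and it leaves unchanged every entry whose indices are not both neighbours of $i$. The contracted graph is therefore connected.

Now restrict to a largest component and fix $j$ in it. Remove the at most $k-1$ indices of $F=C(\emptyset)$ one by one, deleting or contracting so that the graph stays connected. If $F'$ is the contracted set, the sets $U$ and $C$ of the new family are $U(S\cup F')\setminus F$ and $C(S\cup F')\setminus F$. Every nonempty set $U(\cdot)$ meets $F$, since otherwise the projection of $a_j$ would be zero. So this operation lowers the bound on $|U(\cdot)|$ by one and preserves the bound on $|C(\cdot)|$. After at most $k-1$ operations, all sets $U(\cdot)$ are empty. Then $j$ is isolated, and by connectedness it is the only remaining index. Thus $n-1\le(k-1)^2$.

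For a forest and $i,l$ in the same component, the $(i,l)$ cofactor of $Q$ is, up to sign, the product of the entries along the path from $i$ to $l$ times the principal minor on the other vertices. It is nonzero, so $q=n$. For an arbitrary graph, specializing to a spanning forest shows that these cofactors are nonzero polynomials in the free entries. Hence $q=n$ almost everywhere.

Finally, for regular $d$, Lemma 2 and (2) show that $\tilde G$ has a unique global minimizer. This gives (P1), and (P2) follows for a benign penalty. □

**Remark 11.** Among matrices with independent columns, a separable benign penalty exists exactly in the orthogonal case of [13, Section 3]. This is unstable. If $Q$ is tridiagonal with nonzero entries next to the diagonal, then order $N$ is required, however small those entries are.

## 4 Extension to underdetermined matrices

In this section $M<N$, the matrix $A$ has full spark, and $m=N-M$. A nonzero vector of $\ker A$ then has at most $m-1$ zero entries, and $v\le\lambda M$.

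**Proposition 12.** *No admissible penalty of order at most $M$ is benign.*

*Proof.* Choose $x$ such that $s(Ax_I)=|I|$ whenever $|I|\le M$. This excludes only finitely many proper subspaces. By Lemma 3, for $t$ large and $x'$ near $x$, each such $tx'_I$ minimizes $G_{\ell_0}(\cdot\,;tAx'_I)$. By Lemma 2, the function $\Phi-\lambda\|\cdot\|_0$ vanishes at all these points. It has order at most $M$, so by Lemma 4 it vanishes at $tx'$.

Hence $\Phi=\lambda N$ near $tx$. For $d=tAx$, the point $tx$ is a local minimizer of value $\lambda N>v(d)$. □

We now construct a benign penalty of order $M+1$. The penalty $\Phi_A$ has two defects: its order is uncontrolled, and it is constant along $\ker A$, so it never satisfies (P1). We first add a term that selects the sparse solutions, and then remove the interactions of high order.

For $V\in\mathcal V$, let $Y_V=\{P_Vd:V\text{ is optimal for }d\}$. This set is nonempty by Lemma 3. It is closed because optimal residuals are bounded. Define
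$$\chi_V(y)=\min\Big\{1,\ \Big(\min_{W\in\mathcal V\setminus\{V\}}\operatorname{dist}(y,Y_W)-\operatorname{dist}(y,Y_V)\Big)_+\Big\}^2 .$$
Each $\chi_V$ is the square of a bounded Lipschitz function and vanishes on $Y_W$ for $W\ne V$. At any point, at most one of these functions is positive.

**Lemma 13.** *If $d$ is regular with optimal subspace $V$, then $\chi_V(P_Vd)>0$.*

*Proof.* Otherwise $y=P_Vd$ also equals $P_Wd'$ for some $W\neq V$ that is optimal for $d'$. Since $y\in V$, this optimality implies $\dim W\le\dim V$. Since $y\in W$, the subspace $W$ is then optimal for $d$ as well, a contradiction. □

For $\Omega\subseteq\mathbb I_N$, let
$$\Pi_\Omega(x)=\sum_{I\subseteq\Omega,\ |I|=M+1}\ \min_{i\in I}|x_i| .$$
Put $\Pi=\Pi_{\{2,\dots,N\}}$ and $X=\{\Pi=0\}$. Thus $x\in X$ exactly when at least $m-1$ of $x_2,\dots,x_N$ vanish.

A *circuit* is a kernel vector with exactly $M+1$ nonzero entries, at least one of which is $\pm1$. There are finitely many circuits, and every set of $M+1$ indices supports one.

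Each $V\in\mathcal V$ other than $\mathbb R^M$ equals $V_J$ for a unique $J$, with $|J|<M$. Choose a set $B_V\supseteq J\cup\{1\}$ of size $M$. Choose weights $w_i>0$ such that $\sum_{i\notin B_V}\pm w_iz_i\ne0$ for every such $V$, every circuit $z$ and all choices of signs. This excludes finitely many hyperplanes. Define
$$F_V(x)=\sum_{i\notin B_V}w_i|x_i|\quad(V\ne\mathbb R^M),\qquad F_{\mathbb R^M}=\Pi_{\mathbb I_N}.$$

**Lemma 14** (descent along the kernel).

1. *If $\Pi_\Omega(x)>0$, there is a circuit $z$ with $\sigma(z)\subseteq\sigma(x)$ and $\Pi_\Omega(x+tz)\le\Pi_\Omega(x)-t$ for small $t>0$.*
2. *If $x\in X$ and $F_V(x)>0$, there is $z\in\ker A$ with $x+tz\in X$ and $F_V(x+tz)<F_V(x)$ for small $t>0$.*

*Proof.* 1. Order $\Omega$ by decreasing $|x_i|$, breaking ties arbitrarily. Bound each minimum in $\Pi_\Omega$ by the modulus at the last index of $I$. This bound is exact at $x$ and does not involve the first $M$ indices. Take $z$ supported on the first $M+1$ indices, with $z_i=-\operatorname{sign}(x_i)$ at the last of them.

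2\. For $V=\mathbb R^M$, use the first part. Otherwise let $Z=\{i\ne1:x_i=0\}$.

If $|Z|=m-1$, take a circuit supported on $\mathbb I_N\setminus Z$. Since $1\in B_V$, the function $F_V$ is affine near $x$ along this circuit. Its slope is nonzero by the choice of weights, so one of the two directions works.

If $|Z|\ge m$, let $x'$ be supported in $B_V$ with $Ax'=Ax$. As $F_V$ is convex and $F_V(x')=0$, its directional derivative at $x$ along $x'-x$ is negative. Choose signs $\epsilon_i$ such that $x'-x$ lies in the cone
$$\{z\in\ker A:\ \epsilon_iz_i\ge0\text{ for all }i\in Z\}.$$
This cone is pointed, and the directional derivative is linear on it. The derivative is therefore negative on some extreme ray $z$. Since $\dim\ker A=m$, at least $m-1$ of the constraints are active on that ray. Hence $x+tz\in X$. □

**Theorem 15** (order for underdetermined matrices). *Let $M<N$ and let $A$ have full spark. Then $k^\star(A)=M+1$. This order is attained by a Lipschitz benign penalty that satisfies (P1) and (P2) for every regular $d$.*

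*Proof.* The lower bound is Proposition 12. Define
$$E(x)=\sum_{V\in\mathcal V}\chi_V(Ax)\arctan F_V(x),\qquad\Theta=\Phi_A+E,$$
$$\Theta^\flat=\sum_{|I\setminus\{1\}|\le M}\Delta_I\Theta,\qquad\Phi=\Theta^\flat+\kappa\Pi,$$
with $\kappa$ to be chosen. The order of $\Phi$ is at most $M+1$.

▶ *Choice of $\kappa$.* Truncating each expression in (1) at $\lambda M$ shows that $v$ is Lipschitz. Hence so is $\psi(y)=\sup_r\{v(y+r)-\frac12\|r\|^2\}$, and so are $\Theta$ and all $\Delta_I\Theta$. By Lemma 4, $|\Delta_I\Theta(x)|$ is at most a constant times $\min_{i\in I}|x_i|$ for $I\neq\emptyset$. Therefore $|\Theta-\Theta^\flat|\le\kappa_0\Pi$ for some $\kappa_0$.

Take $\kappa>\kappa_0$ such that $\kappa>\operatorname{Lip}(\Theta^\flat)\|z\|$ for every circuit $z$. Then
$$\tilde G(x;d)\ge H_d(Ax)+E(x)\ge v(d),\tag{3}$$
and the first inequality is an equality on $X$.

▶ *Admissibility.* Let $\hat x$ minimize $G_{\ell_0}(\cdot\,;d)$ and put $V=V_{\sigma(\hat x)}$. Then $\hat x\in X$, $F_V(\hat x)=0$ and $A\hat x\in Y_V$. So $E(\hat x)=0$, and Proposition 5 gives $\tilde G(\hat x;d)=v(d)$. The case $d=0$ also shows that $\Phi(0)=0$.

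▶ *Local minimizers.* Let $x$ be a local minimizer of $\tilde G(\cdot\,;d)$ and let $y=Ax$. The first part of Lemma 14 and the choice of $\kappa$ give $x\in X$. The second part then gives $E(x)=0$.

Suppose that $H_d(y)>v(d)$, and let $y^\star$ minimize $H_d$. We choose a set $B$ of $M$ indices, and let $z$ be supported in $B$ with $Az=y^\star-y$.

- If some $\chi_V(y)>0$, then $F_V(x)=0$. Take $B=B_V$ if $V\neq\mathbb R^M$, and any $B\supseteq\sigma(x)$ otherwise. For small $t$, we have $x+tz\in X$ and $E(x+tz)=0$.
- If all $\chi_V(y)$ vanish, take $B\subseteq\{2,\dots,N\}$ containing $\sigma(x)\setminus\{1\}$. Then $x+tz\in X$ and $E(x+tz)=O(t^2)$.

In both cases, the convexity of $H_d$ gives
$$\tilde G(x+tz;d)\le\tilde G(x;d)-t\big(H_d(y)-v(d)\big)+O(t^2),$$
a contradiction. Hence $\tilde G(x;d)=v(d)$, and $\Phi$ is benign by (3).

▶ *Regular data.* Let $d$ be regular with optimal subspace $V$, and let $x$ minimize $\tilde G$. Lemma 2 gives $Ax=P_Vd$. Lemma 13 and $E(x)=0$ then give $F_V(x)=0$.

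If $V=V_J\neq\mathbb R^M$, then $x$ is supported in $B_V$, and hence in $J$ because the columns in $B_V$ are independent. If $V=\mathbb R^M$, then $\|x\|_0\le M$. In both cases $x$ minimizes $G_{\ell_0}$. This proves (P1), and (P2) follows. □

*Proof of Theorem 1.* If $M\ge N$, almost every $A$ has independent columns and a Gram matrix with no zero entry. Apply Theorem 10. If $M<N$, almost every $A$ has full spark. Apply Theorem 15. □

## 5 Analysis of low-order penalties

The lower bounds above produce at least one spurious local minimizer. For penalties with a natural upper bound, exponentially many can remain. In both results of this section, a single data vector works for all the penalties concerned.

### 5.1 Penalties below CEL0

In [13], lowering the penalty towards CEL0 is what eliminates more local minimizers. Continuing below CEL0 can fail badly, even at an order proportional to $N$.

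**Theorem 16.** *Let $k\ge1$ and $1\le N-M\le M-2k$. There are a full spark matrix $A\in\mathbb R^{M\times N}$, a 1-sparse vector $x^\star$ and a set $\mathcal X$ of*
$$\binom{M-2k-1}{N-M-1}$$
*points such that, for $d=Ax^\star$:*

1. *$x^\star$ is the unique global minimizer of $G_{\ell_0}$, with value $\lambda$;*
2. *for every admissible $\Phi\le\Phi_{\rm CEL0}$ of order at most $k$, each $\hat x\in\mathcal X$ is a strict local minimizer of $\tilde G$, and $\tilde G(\hat x;d)=G_{\ell_0}(\hat x;d)=\lambda M$.*

*Proof.* See Appendix A. □

If $8$ divides $N$, the choice $M=3N/4$ and $k=N/8$ gives
$$|\mathcal X|=\tfrac12\binom{N/2}{N/4}\ge\frac{2^{N/2}}{N+2}.$$
The restriction on the order is essential, since $\Phi_A$ is benign and lies below CEL0 by Lemma 2.

### 5.2 Penalties below the ℓ₀ term

The next result needs no specially constructed matrix. Its hypothesis on $\Phi$ is weaker, and is met by CEL0 and by the penalties satisfying conditions (46) of [13].

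**Theorem 17.** *Let $A$ have full spark, with $m=N-M\ge1$, and let $k\ge1$ satisfy $N\ge12k^2m$. There are data $d$ and $\binom Nm-m-1$ disjoint balls such that, for every admissible $\Phi\le\lambda\|\cdot\|_0$ of order at most $k$, each ball contains a spurious local minimizer of $\tilde G(\cdot\,;d)$.*

*Proof.* See Appendix B. □

The balls are centred at the solutions of $Ax=d$ given by all but $m+1$ of the $\binom NM$ column bases. For fixed $k$ and $m=\lfloor N/(12k^2)\rfloor$, their number is exponential in $N$. The theorem applies almost surely to Gaussian matrices of these dimensions.

## 6 Conclusion

The elimination of local minimizers initiated by CEL0 can be carried to completion. For almost every matrix, this takes terms coupling exactly $\min(N,M+1)$ variables (Theorem 1). Under the stated upper bounds on the penalty, low order leaves exponentially many spurious local minimizers. This happens up to an order linear in $N$ for suitable matrices (Theorem 16), and at each fixed order for all full spark matrices whose nullity is a suitably small constant fraction of $N$ (Theorem 17).

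We have not determined whether $k^\star(A)=n$ for every matrix in Theorem 10. The two counting results also leave open the regime $M\ll N$.

## A Proof of Theorem 16

Let $m=N-M$ and $L=M-2k$. Take an $M\times(N-L)$ matrix all of whose square minors are nonzero, for instance the Cauchy matrix $(1/(i+j))$. Let $W_1$ consist of its first $2k$ rows and $W_2$ of its last $L$ rows. Set
$$A=\begin{pmatrix}W_1&0\\ \varepsilon W_2&\mathrm{Id}_L\end{pmatrix},$$
and let $\mathcal L$ index the last $L$ columns, which are orthonormal.

For $\varepsilon>0$, the matrix $A$ has full spark. For $\varepsilon=0$, any $2k$ columns are still independent, and each column in $\mathcal L$ is orthogonal to all other columns. In particular, $P_{V_I}$ is continuous at $\varepsilon=0$ when $|I|\le k$.

▶ *Choice of parameters.* Let $\eta=3^{-N}/4$. Consider disjoint sets $I\subseteq\mathbb I_N$ and $J\subseteq\mathcal L$ with $|I|+|J|\le k$, and signs $\xi_j$ for $j\in J$. Put
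$$r=(1-\eta)\tau\,(\mathrm{Id}-P_{V_I})\sum_{j\in J}\xi_ja_j .$$
Then $r\perp V_I$ and $\frac12\|r\|^2\le\lambda|J|$. At $\varepsilon=0$, we have $\xi_j\langle r,a_j\rangle=(1-\eta)\tau$ and $\frac12\|P_{V_{I'}}r\|^2=(1-\eta)^2\lambda|I'\cap J|$. There are finitely many choices of sets and signs. We can therefore fix $\varepsilon>0$ so that, for all of them,
$$\xi_j\langle r,a_j\rangle\ge(1-2\eta)\tau\qquad(j\in J),\tag{4}$$
$$\tfrac12\|P_{V_{I'}}r\|^2\le\lambda|I'\setminus I|\qquad(I\subseteq I',\ |I'|\le k).\tag{5}$$
Let $\gamma>0$ satisfy $\|Az\|\ge\gamma\|z\|$ for all $2k$-sparse $z$, and fix $R>2\tau\sqrt k/\gamma$. In particular, $R>\tau/\|a_i\|$ for all $i$.

▶ *Admissible penalties at sparse points.* Let $x$ have support $I$, with nonzero entries of modulus at least $R$. Let $h$ have support $J$ and signs $\xi_j$, with $\|h\|_\infty\le\tau$. We claim that $x$ minimizes $G_{\ell_0}(\cdot\,;Ax+r)$.

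Its value is at most $\lambda k$, so only competitors with a support $I'$ of size at most $k$ matter. If $I\not\subseteq I'$, the competitor's residual has norm at least $\gamma R-\tau\sqrt k>\tau\sqrt k$, and its value exceeds $\lambda k$. If $I\subseteq I'$, its value is at least
$$\lambda|I'|+\tfrac12\|r\|^2-\tfrac12\|P_{V_{I'}}r\|^2\ge\lambda|I|+\tfrac12\|r\|^2$$
by (5). This proves the claim.

Lemma 2 now gives $\Phi(x+h)+\frac12\|Ah-r\|^2\ge\lambda|I|+\frac12\|r\|^2$. By (4),
$$\Phi(x+h)\ge\lambda|I|+(1-2\eta)\tau\|h\|_1-\tfrac12\|h\|^2 .$$
On the other hand, $\Phi_{\rm CEL0}(x+h)=\lambda|I|+\tau\|h\|_1-\frac12\|h\|^2$. So $D=\Phi_{\rm CEL0}-\Phi$ satisfies
$$0\le D(x+h)\le2\eta\tau\|h\|_1 .\tag{6}$$

▶ *The local minimizers.* Fix $j_0\in\mathcal L$, and let $x^\star=te_{j_0}$ and $d=ta_{j_0}$. For $t>\tau$, the first assertion follows from full spark.

For each of the $\binom{L-1}{m-1}$ sets $Z\subseteq\mathcal L$ with $|Z|=m$ and $j_0\in Z$, let $\hat x$ solve $A\hat x=d$ with $\hat x_Z=0$. By full spark, its other $M$ entries are nonzero. Take $t$ so large that they all exceed $R$ in modulus. These points form $\mathcal X$.

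Let $x$ be close to $\hat x$ and put $h=x_Z$. Inequality (6) applies to every $x_T$ with $|T|\le k$. By Lemma 4, $D(x)$ is a signed sum of at most $3^N$ such values. Hence $0\le D(x)\le\frac\tau2\|h\|_1$. It follows that $\Phi(\hat x)=\lambda M$ and
$$\tilde G(x;d)\ge\lambda M+\tfrac12\|Ax-d\|^2+\tfrac12\sum_{j\in Z}|x_j|\,(\tau-|x_j|).$$
Near $\hat x$, the right-hand side exceeds $\lambda M$ unless $x_Z=0$ and $Ax=d$, that is, unless $x=\hat x$. □

## B Proof of Theorem 17

The proof uses the symmetrization of Minsky and Papert [9] together with Markov's inequality, in the manner of [6, 10]. Markov's inequality states that a real polynomial $p$ of degree at most $k$ satisfies
$$\max_{[0,n]}|p'|\le\frac{k^2}{n}\Big(\max_{[0,n]}p-\min_{[0,n]}p\Big).$$

**Lemma 18** (extrapolation). *Under the assumptions of Theorem 17, let $x\in\mathbb R^N$, $\beta\in\{0,1\}$ and $S'\subseteq\mathbb I_N$ with $|S'|\ge M-m+1$. Suppose that*
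$$\Phi(x-x_T)\ge\lambda(M-|T|+\beta)\qquad\text{for all }T\subseteq S'\text{ with }|T|\ge2 .$$
*Then $\Phi(x)\ge\lambda(M+\beta-\frac13)$.*

*Proof.* Let $n=|S'|$, so that $n\ge N-2m+1\ge10k^2m$. The quantity $\Phi(x-x_T)/\lambda-(M-|T|)$ is a multilinear polynomial of degree at most $k$ in the indicator of $T$. A monomial of degree $l$ has average $\binom ql/\binom nl$ over the sets $T$ of size $q$. The average of our quantity is therefore a polynomial $p(q)$ of degree at most $k$.

The hypothesis and $\Phi\le\lambda\|\cdot\|_0$ give $\beta\le p(q)\le m$ for $q=2,\dots,n$. Let $\Lambda=\max_{[0,n]}|p'|$. Every point of $[0,n]$ is within distance $2$ of one of these integers, so Markov's inequality gives $n\Lambda\le k^2(m+4\Lambda)$. Thus $\Lambda\le\frac16$ and $p(0)\ge\beta-\frac13$. □

▶ *Choice of the data.* Fix $S^\star$ of size $M-1$. There are $\binom Nm-m-1$ sets $S$ of size $M$ that do not contain $S^\star$. For such an $S$ and $y\in V_{S^\star}$, let $x^S$ be the solution of $Ax=y$ supported in $S$. We claim that, for $y$ outside finitely many proper subspaces of $V_{S^\star}$:

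- (a) $\sigma(x^S)=S$;
- (b) if $T\subseteq S$, $|T|\ge2$, $|J|\le M-|T|$ and $J\ne S\setminus T$, then $A(x^S-x^S_T)\notin V_J$.

Statement (a) holds because each hyperplane $V_{S\setminus\{i\}}$ differs from $V_{S^\star}$.

For (b), let $I=S\setminus T$. As $y$ ranges over $V_{S^\star}$, the vectors $Ax^S_I$ fill a subspace $W\subseteq V_I$ of dimension at least $|I|-1$. Suppose that $W\subseteq V_J$. Then $\dim V_{I\cup J}\le|J|+1<M$, so the columns in $I\cup J$ are independent. Hence $W\subseteq V_{I\cap J}$. By (a), this forces $I\subseteq J$, and so $J=I$. This proves the claim.

Fix such a $y$. Choose disjoint closed balls $K_S$ centred at the points $x^S$, so small that (b) remains true when $x^S$ is replaced by any $x\in K_S$. We take $d=ty$ with $t$ large. All the thresholds on $t$ below are independent of $\Phi$.

▶ *Values in a ball.* For $x\in K_S$ and $T\subseteq S$ with $|T|\ge2$, (b) gives $s(A(x-x_T))\ge M-|T|$. By Lemmas 2 and 3 and compactness, for large $t$ Lemma 18 applies to every point of $tK_S$, with $S'=S$ and $\beta=0$. Thus
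$$\tilde G(\cdot\,;d)\ge\lambda(M-\tfrac13)>\lambda(M-1)\ge v(d)\qquad\text{on }tK_S.\tag{7}$$

▶ *Values on its boundary.* Let $x\in\partial K_S$ satisfy $Ax=y$. Then $z=x-x^S$ is a nonzero kernel vector, so $S'=S\cap\sigma(z)$ has at least $M-m+1$ elements.

Let $T\subseteq S'$ with $|T|\ge2$. In the basis $(a_i)_{i\in S}$, the vector $A(x-x_T)=A(x^S-x_T)$ has coordinates $-z_i\ne0$ for $i\in T$. It therefore lies outside $V_{S\setminus T}$. Together with (b), this gives
$$s(A(x-x_T))\ge M-|T|+1 .$$
Lemmas 2, 3 and 18, now with $\beta=1$, show that $\Phi(tx')\ge\lambda(M+\frac23)$ for all $x'$ in an open neighbourhood of $x$ and all large $t$.

Finitely many such neighbourhoods cover $\partial K_S\cap\{Ax=y\}$. On the rest of $\partial K_S$, the quantity $\|Ax-y\|$ is bounded away from zero, and $\Phi\ge0$. Hence, for large $t$, we have $\tilde G(\cdot\,;d)>\lambda M$ on the whole boundary of $tK_S$.

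At the centre, $\tilde G(tx^S;d)\le\lambda M$. So $\tilde G$ attains its minimum over $tK_S$ at an interior point. This local minimizer is spurious by (7) and Lemma 2. □
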